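\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,dsfont,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathds{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\sig}{\mathrm{sig}}

\title{Minimax Estimation of Welfare Gains when the Riesz Representer Is Informative about the Treatment Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurately the welfare gain from optimal treatment assignment can be estimated without a margin condition. The smoothed debiased estimator of Park (2026) attains the rate of the regression learner. We show that the accompanying assumptions on the Riesz representer permit faster rates. For experiments with known propensity score and bounded outcomes, we find the minimax estimation error and the minimax regret, up to constants, in terms of the regression error, the smoothing parameter, and the accuracy with which finite sets approximate the representer. The lower bound is for least favorable approximating sets. A regression learner and a restriction on the optimal rule that each give $n^{-1/3}$ can together give $n^{-5/12}$. With an unknown propensity score, Park's product-rate condition at the fold-specific oracle smoothing parameter already permits pointwise $\sqrt n$ normal inference, provided the two regression errors have the same order. For binary outcomes and nonatomic covariates, that condition can survive local perturbations of the distribution only under a margin condition. Finally, we give a model in which the smoothed target is polynomially harder to estimate than the non-differentiable one.
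\end{abstract}

\section{Introduction}

This paper establishes limits on the estimation of the welfare gain from optimal treatment assignment when no margin condition is imposed. Let $\tau(Z)$ denote the conditional average treatment effect (CATE) given covariates $Z$. The target is
\[
\theta=\E\left[\tau(Z)\one\{\tau(Z)>0\}\right].
\]
\citet{Park} replaces the indicator by a sigmoid with smoothing parameter $s$ and applies the automatic debiased machine learning (DML) of \citet{CNS}. Suppose the regression learner has $L_2$ error $r=n^{-d}$ with $1/4<d<1/2$. Park bounds the drift of the estimator by a multiple of $sr^2$ and its smoothing bias by a multiple of $1/s$. Balancing the two gives $s\asymp1/r$, an error of order $r$, and a bias-aware confidence interval with length of the same order. The slow rate is attributed to the absence of a margin condition.

That analysis makes two further assumptions, both about the Riesz representer of the smoothed functional. The representer is approximately sparse, and it is estimated so well that the product of its error and the regression error is $o_p(n^{-1/2})$. Such conditions are routine for linear functionals. Here the representer is proportional to a smoothed version of the optimal treatment rule, so both conditions carry information about that rule. We determine what this information is worth.

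Our first result concerns approximation alone, in an experiment with known propensity score and bounded outcomes. Suppose that, for every $k$, the smoothed rule lies within distance $\rho_k$ of a given set of at most $\exp(k)$ functions. Theorem~\ref{thm:minimax} gives the minimax rate for all $r$, $s$, and $(\rho_k)$, with no logarithmic gap, when the approximating sets are least favorable. The same rate governs the regret of a learned rule, and one procedure attains it without knowing $r$, $s$, or $(\rho_k)$. If $\rho_k=k^{-\xi}$ and $s\asymp1/r$, the rate is
\[
n^{-(d+\xi)/(1+2\xi)},
\]
which improves on $n^{-d}$ for every $\xi>0$. If the restriction is placed on the unsmoothed rule and $\xi<1/2$, the rate is $n^{-d-\xi(1-2d)}$. This is polynomially faster than the minimax rate from either the regression learner or the restriction alone.

Our second result concerns the product-rate condition, and allows an unknown propensity score and unbounded outcomes. Suppose the condition holds at Park's oracle smoothing parameter, computed fold by fold, and the regression errors in the two arms have the same order. Theorem~\ref{thm:clt} then gives an estimator that is $\sqrt n$-consistent and asymptotically normal around $\theta$ at a fixed distribution. It needs no margin condition and no allowance for bias. Proposition~\ref{prop:margin} explains why the condition is so powerful: for binary outcomes and nonatomic covariates, it can hold along all local alternatives only if a margin condition holds. Proposition~\ref{prop:sig} shows why one must bypass the smoothed target. Under the product-rate condition, that target can have minimax error at least $n^{-d}/\log^2n$, up to a constant, in a model where $\theta$ is estimable at rate $n^{-1/2}$.

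Several papers obtain $\sqrt n$ inference on optimal welfare by other routes. \citet{LvdL} allow ties and require the estimated rule to have small regret, for which a margin condition and a suitable regression rate suffice. \citet{Whitehouse} use softmax smoothing, with a density bound on the nonzero treatment gaps and a product-rate condition on the representer. \citet{CCG} assume a regular level set. \citet{CS} develop higher-order corrections for smooth nonlinear functionals, including smoothed policy values. Theorem~\ref{thm:clt} differs in that it uses the estimated representer to decide whom to treat.

Treating the regression learner as a black box follows \citet{BKW}. In that framework, \citet{JS} prove that first-order debiasing is optimal for a broad class of linear functionals of generalized regressions. Our results show that it need not be optimal for the smoothed welfare problem. \citet{Bradic} study approximate sparsity of the representer for linear functionals, and \citet{Ji} bound the bias of dual estimators of partial identification bounds by a product of errors. Estimating $\theta$ is close to estimating an $L_1$ norm, where the gains over plug-in estimation found by \citet{LNS} and \citet{CaiLow} are logarithmic. The gains here are polynomial because the sign of $\tau$ is restricted separately.

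Theorem~\ref{thm:minimax} also contributes to policy learning and classification. \citet{MT}, \citet{KT}, and \citet{AW} restrict the complexity of the rule, whereas \citet{AT} restrict the regression function. Two recent papers combine information of different kinds and are the closest to ours in this respect. \citet{Sawarni} obtain fast rates under a margin assumption when either the CATE learner is accurate or the policy class is almost realizable. \citet{Bibaut} debias an initial policy by a functional gradient update, and obtain $\sqrt n$ regret beyond Donsker classes when a product-of-errors remainder is small. Our procedure also uses a gradient step, but it searches over approximations of the rule and does not need an accurate initial estimate of it. To our knowledge, the minimax rate under both restrictions has not been determined before.

Section~\ref{sec:setting} describes the representer. Section~\ref{sec:est} defines the estimators and states the results. Section~\ref{sec:ex} evaluates the rate in examples, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

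\section{Welfare Gains and Their Riesz Representers}
\label{sec:setting}

We observe $n$ i.i.d.\ copies of $W=(Y,D,Z)$ with binary treatment $D$. Write
\[
\gamma_1(z)=\E[Y\mid D=1,Z=z],\quad \gamma_2(z)=\E[Y\mid D=0,Z=z],\quad e(z)=\Pr(D=1\mid Z=z).
\]
Under unconfoundedness the CATE is $\tau=\gamma_1-\gamma_2$. Throughout, $\eta\le e\le1-\eta$ for a known $\eta>0$. A rule is a function $w$ of $z$ with values in $[0,1]$. Its welfare gain is $U(w)=\E[w(Z)\tau(Z)]$, and its regret is $\theta-U(w)\ge0$.

We write $\|\cdot\|$ for the population $L_2$ norm, summing squares over the components of a vector. The empirical measure and norm are $\Pn$ and $\|\cdot\|_n$. The truncation of $x$ to $[a,b]$ is $[x]_a^b$.

Let $\Lambda(x)=1/\{1+\exp(-x)\}$. The smoothed target is $\theta_{\sig}=\E[\tau\Lambda(s\tau)]$. The derivative of $t\mapsto t\Lambda(st)$ is
\[
q_s(t)=q(st),\qquad q(x)=\Lambda(x)+x\Lambda'(x),
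\]
and the Riesz representers of $\theta_{\sig}$ are
\begin{equation}
\alpha_1(D,Z)=q_s(\tau(Z))\frac{D}{e(Z)},\qquad
\alpha_2(D,Z)=-q_s(\tau(Z))\frac{1-D}{1-e(Z)}.
\label{eq:riesz}
\end{equation}
We call $q_s(\tau)$ the smoothed rule. Its limit $q_\infty(\tau)=\one\{\tau>0\}+\frac12\one\{\tau=0\}$ is an optimal rule.

The function $q$ is not monotone, but it satisfies
\begin{equation}
q(-x)=1-q(x),\qquad
\tfrac15\min(x,1)\le q(x)-\tfrac12\le\min(x/2,1)\quad(x\ge0).
\label{eq:q}
\end{equation}
The lower bound holds because $\Lambda$ is concave on $[0,\infty)$ and $\Lambda(1)>0.7$. The upper bound follows from $\Lambda'(x)\le\min\{1/4,\exp(-x)\}$.

By \eqref{eq:q}, the smoothed rule magnifies $\tau$ by a factor of order $s$ near the cutoff. An error $\rho$ in the smoothed rule therefore locates the cutoff to within about $\rho/s$. When $s\asymp1/r$, this is $\rho r$, the quantity that the product-rate condition makes negligible.

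\section{Estimation and Inference}
\label{sec:est}

\subsection{Estimators}

The first estimator is for experiments with known $e$. Its inputs are a CATE estimate $\hat\tau$ and nonempty finite sets $\cN_1,\cN_2,\dots$ of functions of $z$, with $|\cN_k|\le\exp(k)$. They are fixed, or computed from an independent sample on which we condition.

A \emph{path} consists of integers $0\le m\le J$ with $4^J\le4n$, functions $g_j\in\cN_{4^j}$ for $m\le j\le J$, and a step size $\mu\in\{0,1,\dots,n\}$. Each path defines
\begin{equation}
v_j=\left[\one\{g_m>\tfrac12\}+10(g_j-\tfrac12)\right]_0^1,\qquad
w=\left[v_J+\mu\hat\tau\right]_0^1,
\label{eq:rule}
\end{equation}
and a penalty
\[
\pen=\frac{100}{\eta}\left\{\frac{2^m}{\sqrt n}+\sum_{j=m+1}^J\frac{2^j\|v_j-v_{j-1}\|_n}{\sqrt n}+\frac{4^J}{n}\right\}.
\]
The coarse function $g_m$ decides near the cutoff, and the fine function $g_J$ decides away from it. The term $\mu\hat\tau$ is a projected gradient step on estimated welfare. It overrules $v_J$ where a mistake would be expensive. With $\Gamma=DY/e(Z)-(1-D)Y/\{1-e(Z)\}$, set
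\begin{equation}
\hat\theta=\max_{\text{paths}}\left\{\Pn[w\Gamma]-\pen\right\},
\label{eq:est1}
\end{equation}
and let $\hat w$ be the rule of a maximizing path. The penalty is an empirical form of chaining \citep{Dudley,AB}. We have not optimized its constant, and we make no claim that \eqref{eq:est1} can be computed efficiently.

The second estimator allows unknown $e$ and starts from the output of Park's procedure. Split the sample into a fixed number of folds $I_\ell$ of sizes proportional to $n$. For each fold, the observations outside it supply estimates $\hat\gamma$ and $\hat\alpha$, a smoothing parameter $s\in(0,\infty)$, and a radius $R>0$ for the regression error. We suppress the fold index and write $\|\cdot\|_\ell$ for the empirical norm on $I_\ell$. Put $\hat\tau=\hat\gamma_1-\hat\gamma_2$ and
\[
\hat a(z)=\left(\hat\alpha_1(1,z),\,-\hat\alpha_2(0,z)\right),\qquad
a(t,p)=q_s(t)\left(\frac1p,\frac1{1-p}\right).
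\]
The two fitted nuisances need not satisfy \eqref{eq:riesz}. We reconcile them by solving, for each $i\in I_\ell$, the two-dimensional problem
\begin{equation}
H_i(\lambda)=\min_{t\in\mathbb R,\ p\in[\eta,1-\eta]}\left\{(t-\hat\tau(Z_i))^2+\lambda^2|a(t,p)-\hat a(Z_i)|^2\right\}.
\label{eq:proj}
\end{equation}
We choose $\lambda$ by the discrepancy principle of \citet{Morozov}. It is the largest element of $\{2^jR:0\le j\le\lceil\log_2n\rceil\}$ at which the fold average of $H_i(\lambda)$ is at most $4R^2$, or $R$ if there is none. Let $(\tilde\tau_i,\tilde e_i)$ be a measurable choice of minimizer at this $\lambda$.

Fix a weight $\omega\in[0,1]$ for ties, and let $\kappa=5\max(s,\sqrt n)$ and $\tilde w_i=[\omega+\kappa\tilde\tau_i]_0^1$. Define
\[
\hat\psi_i=\tilde w_i\left\{\hat\tau(Z_i)+\frac{D_i\{Y_i-\hat\gamma_1(Z_i)\}}{\tilde e_i}-\frac{(1-D_i)\{Y_i-\hat\gamma_2(Z_i)\}}{1-\tilde e_i}\right\},
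\]
\[
\tilde\theta=\frac1n\sum_{i=1}^n\hat\psi_i,\qquad
\tilde V=\frac1n\sum_{i=1}^n(\hat\psi_i-\tilde\theta)^2 .
\]

\subsection{Theoretical Results}

We begin with the first estimator. Fix $r\in[n^{-1/2},1]$, $s\in[1,\infty]$, and $1\ge\rho_1\ge\rho_2\ge\dots>0$, with the convention $1/\infty=0$.

\begin{assumption}\label{a:exp}
The propensity score is known and $0\le Y\le1$.
\end{assumption}
This describes a randomized experiment. It gives $\E[\Gamma\mid Z]=\tau(Z)$ and $|\Gamma|\le1/\eta$.

\begin{assumption}\label{a:reg}
$\|\hat\tau-\tau\|\le r$.
\end{assumption}
Nothing else is required of the regression learner. The case $r=1$, $\hat\tau=0$ amounts to having no learner.

\begin{assumption}\label{a:approx}
For every $k\ge1$, $\min_{g\in\cN_k}\|g-q_s(\tau)\|\le\rho_k$.
\end{assumption}
This restricts the complexity of the representer without supposing that it has been estimated. The case $\rho_k=1$, $\cN_k=\{1/2\}$ is no restriction. Section~\ref{sec:ex} relates it to approximate sparsity.

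The next two propositions control the sampling error and the approximation error of the paths. In what follows $c$ and $C$ are positive universal constants.

\begin{prop}\label{prop:dev}
Under Assumption~\ref{a:exp}, there is a random variable $\zeta\ge0$ with $\E\zeta\le C/(\eta\sqrt n)$ such that every path satisfies
\[
|\Pn[w\Gamma]-U(w)|\le\pen+\zeta .
\]
\end{prop}

\begin{prop}\label{prop:approx}
Let Assumptions~\ref{a:exp}--\ref{a:approx} hold and write $\epsilon_j=\rho_{4^j}$. Fix $m\le J$, and choose each $g_j\in\cN_{4^j}$ with $\|g_j-q_s(\tau)\|\le\epsilon_j$. Then some $\mu\in\{0,\dots,n\}$ gives
\[
\theta-U(w)\le\min\left\{3r,\ \frac{10\epsilon_m}{s}+100\,\epsilon_J\min(r,\epsilon_J)\right\}.
\]
\end{prop}

Without the gradient step, an approximation error $\epsilon$ in the rule costs up to $\epsilon^2$ in welfare. With it, the cost is at most of order $r\epsilon$. The search can therefore stop at a coarser approximation, which lowers the sampling error.

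Let $K$ be the number of integers $k\ge1$ with $k\le n\min(r,\rho_k)^2$, and define
\begin{equation}
\Psi_n=\frac1{\sqrt n}+\sum_{k=1}^K\frac{\rho_k}{\sqrt{nk}}+\max_{1\le k\le K}\min\left\{\sqrt{\frac kn},\frac{\rho_k}{s}\right\}.
\label{eq:Psi}
\end{equation}
The last two terms are zero if $K=0$. Let $\mathcal P$ be the set of distributions with the given propensity score that satisfy Assumptions~\ref{a:exp}--\ref{a:approx}.

\begin{thm}\label{thm:minimax}
For all $n$, $r$, $s$, and $(\rho_k)$ as above, the following hold.
\begin{enumerate}
\item[(i)] For any inputs $\hat\tau$ and $(\cN_k)$,
\[
\sup_{P\in\mathcal P}\E_P|\hat\theta-\theta|\le\frac{C\Psi_n}{\eta},\qquad
\sup_{P\in\mathcal P}\E_P[\theta-U(\hat w)]\le\frac{C\Psi_n}{\eta}.
\]
\item[(ii)] There are inputs $\hat\tau$ and $(\cN_k)$, with $Z\in[0,1]$ and $e\equiv1/2$, such that every estimator $T$ and every data-dependent rule $\check w$ satisfy
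\[
\sup_{P\in\mathcal P}\E_P|T-\theta|\ge c\Psi_n,\qquad
\sup_{P\in\mathcal P}\E_P[\theta-U(\check w)]\ge c\Psi_n .
\]
This remains true if $Y$ is binary and $Z$ is known to be uniform.
\end{enumerate}
\end{thm}

\begin{rem}
The sum in \eqref{eq:Psi} is a Dudley entropy sum. The regression learner cuts it off at complexity $nr^2$. The last term is the cost of restricting the smoothed rule in place of the rule itself, and it vanishes at $s=\infty$. The estimator \eqref{eq:est1} does not use $r$, $s$, or $(\rho_k)$, so the first-stage radius need not be calibrated in order to attain the rate.
\end{rem}

\begin{rem}
The lower bound does not rely on $\tau$ being impossible to learn from data. Its proof uses at most $\exp(nr^2)$ CATE functions, and least squares over such a class has error of order at most $r$. The bound is for least favorable sets $\cN_k$, however. A particular dictionary may permit a faster rate.
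\end{rem}

We turn to the second estimator. The distribution is now fixed as $n\to\infty$, and Assumptions~\ref{a:exp}--\ref{a:approx} are dropped.

\begin{assumption}\label{a:mom}
$\E[\tau(Z)^2]<\infty$, and $\sigma_1^2(Z)=\operatorname{Var}(Y\mid D=1,Z)$ and $\sigma_2^2(Z)=\operatorname{Var}(Y\mid D=0,Z)$ are bounded.
\end{assumption}
These moment conditions follow from Assumption 4 of \citet{Park}.

\begin{assumption}\label{a:prod}
In each fold, $\Pr(\|\hat\gamma-\gamma\|\le R)\to1$. With $\rho=\|\hat\alpha-\alpha\|$ and $\alpha$ evaluated at that fold's $s$,
\[
R+1/s+\rho=o_p(1),\qquad \sqrt n\,\rho\,(R+1/s)=o_p(1).
\]
\end{assumption}
Park's oracle choice, computed fold by fold, is $R=\|\hat\gamma-\gamma\|$ and $s=c_*/R$ with $c_*\approx0.746$. At this choice, Assumption~\ref{a:prod} follows from Park's Assumptions 1 and 5 whenever $\|\hat\gamma_1-\gamma_1\|$ and $\|\hat\gamma_2-\gamma_2\|$ have the same order in probability. The proviso is needed because Park states the product condition arm by arm. We do not require $R=o_p(n^{-1/4})$.

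\begin{thm}\label{thm:clt}
Under Assumptions~\ref{a:mom} and \ref{a:prod}, $\sqrt n(\tilde\theta-\theta)\overset{d}{\to}N(0,V_\omega)$ and $\tilde V\overset{p}{\to}V_\omega$, where
\[
V_\omega=\operatorname{Var}\left(\tau\one\{\tau>0\}\right)+\E\left[\left(\one\{\tau>0\}+\omega^2\one\{\tau=0\}\right)\left(\frac{\sigma_1^2}{e}+\frac{\sigma_2^2}{1-e}\right)\right].
\]
In particular, if $V_\omega>0$, the usual Wald interval with standard error $(\tilde V/n)^{1/2}$ has its nominal coverage asymptotically.
\end{thm}

\begin{rem}
At $\omega=1/2$, $V_\omega$ is the variance in Proposition 1 of \citet{Park}. Thus $\tilde\theta$ keeps the Gaussian part of that expansion and removes both the drift and the smoothing bias. At $\omega=0$ it also removes the variance due to ties.

The improvement is not only in the bounds. Suppose $\tau\equiv0$, $\hat\alpha=\alpha$, $\hat\gamma_2=\gamma_2$, $|\hat\gamma_1-\gamma_1|\equiv n^{-d}$, and $s=c_*n^d$. Park's estimator then has bias $\E[\hat\tau\{\Lambda(s\hat\tau)-1/2\}]=\{\Lambda(c_*)-1/2\}n^{-d}$, while Assumption~\ref{a:prod} holds with $R=n^{-d}$.
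\end{rem}

When $R\asymp1/s$, the product condition says that $\sqrt n\,\rho/s\to0$. The next result shows when this can be a stable property of a learner. For a distribution $P$ with binary $Y$, call $(P_n)$ a \emph{local sequence} if each $P_n$ has binary $Y$ and the same law of $(D,Z)$ as $P$, and $\|\gamma(P_n)-\gamma(P)\|=O(n^{-1/2})$.

\begin{prop}\label{prop:margin}
Under $P$, let $Y$ be binary, $Z$ nonatomic, and $\gamma_1,\gamma_2$ bounded away from $0$ and $1$. Let $s_n\to\infty$ be nonrandom with $s_n=o(\sqrt n)$, and evaluate $\alpha$ at $s_n$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some estimator $\hat\alpha$, which may depend on $P$, satisfies $\sqrt n\|\hat\alpha-\alpha(P_n)\|/s_n\to0$ in $P_n$-probability along every local sequence.
\item[(b)] For every $M>0$, $P(|\tau(Z)|\le M/s_n)=o(s_n^2/n)$.
\end{enumerate}
\end{prop}

For $s_n=n^d$, condition (b) is the margin condition $P(|\tau|\le t)=o(t^{1/d-2})$ as $t\to0$. It excludes mass at the cutoff. Where (b) fails, the product condition can hold at $P$ only through superefficiency. This caveat applies equally to Park's assumptions and to Theorem~\ref{thm:clt}. It does not affect Theorem~\ref{thm:minimax}, which is uniform over $\mathcal P$.

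\subsection{The Smoothed Target}

Park's analysis passes through $\theta_{\sig}$. Our estimators do not, and the following result shows that no better estimator of $\theta_{\sig}$ could have delivered the same improvement. Given $\hat\gamma$ and $\hat\alpha$, let $\mathcal Q$ be the set of distributions with binary $Y$, uniform $Z$ on $[0,1]$, $e\equiv1/2$, $\|\hat\gamma-\gamma\|\le r$, and $\|\hat\alpha-\alpha\|\le\rho$.

\begin{prop}\label{prop:sig}
Let $0<\rho\le1$, $1/2\le sr\le1$, and $s\ge C\log(3/\rho)$. There are $\hat\gamma$ and $\hat\alpha$ such that, for every $n$,
\[
\inf_T\sup_{P\in\mathcal Q}\E_P|T-\theta_{\sig}|\ge\frac{c\,r}{\log^2(3/\rho)},\qquad
\inf_T\sup_{P\in\mathcal Q}\E_P|T-\theta|\le C\left(n^{-1/2}+r\rho\right).
\]
\end{prop}

Take $r=n^{-d}$, $s=c_*/r$, and $\rho=n^{d-1/2}/\log n$, so that the product condition holds. The smooth functional then has minimax error at least of order $n^{-d}/\log^2n$, and the non-differentiable one has error $O(n^{-1/2})$. The reason is that $q$ equals one at a finite point and also tends to one at infinity. The representer cannot distinguish these two regions. They call for the same treatment, but they have different smoothing errors.

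\section{Examples}
\label{sec:ex}

\begin{cor}\label{cor:rates}
Let $1/4<d<1/2$, $\xi>0$, $r=n^{-d}$, and $\rho_k=k^{-\xi}$. If $s\asymp n^d$, then $\Psi_n\asymp n^{-(d+\xi)/(1+2\xi)}$. If $s=\infty$, then
\[
\Psi_n\asymp
\begin{cases}
n^{-d-\xi(1-2d)}, & \xi<1/2,\\
n^{-1/2}\log n, & \xi=1/2,\\
n^{-1/2}, & \xi>1/2.
\end{cases}
\]
Replacing $\rho_k$ by $1$ gives $\Psi_n\asymp n^{-d}$. Replacing $r$ by $1$ instead, with $s=\infty$ and $\xi<1/2$, gives $\Psi_n\asymp n^{-2\xi/(1+2\xi)}$.
\end{cor}

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\hline
Information & Minimax rate & $d=1/3,\ \xi=1/4$\\
\hline
Regression learner only & $n^{-d}$ & $n^{-1/3}$\\
Optimal rule restricted, no learner & $n^{-2\xi/(1+2\xi)}$ & $n^{-1/3}$\\
Learner, smoothed rule restricted at $s\asymp n^d$ & $n^{-(d+\xi)/(1+2\xi)}$ & $n^{-7/18}$\\
Learner, optimal rule restricted & $n^{-d-\xi(1-2d)}$ & $n^{-5/12}$\\
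\hline
\end{tabular}
\caption{Estimation error and regret for $1/4<d<1/2$ and $0<\xi<1/2$}
\label{tab}
\end{table}

The first two rows of Table~\ref{tab} are the familiar rates for plug-in rules and for searching over a class of decision sets. The last row is strictly faster than both throughout the stated range, because $d>1/4>\xi/(1+2\xi)$.

Approximate sparsity fits this example up to logarithms. Consider a bounded dictionary with polynomially many elements in $n$. Suppose that for each $l\le n$ the smoothed rule is within $O(l^{-\xi})$ of a combination of $l$ elements with polynomially bounded coefficients. Rounding the coefficients leaves $\exp\{O(l\log n)\}$ candidates. Hence one may take $\rho_k=\min\{1,O((k/\log n)^{-\xi})\}$ for $k\le4n$, the only values that the estimator uses. The upper bounds in Corollary~\ref{cor:rates} then hold up to powers of $\log n$, with no product-rate condition.

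A single estimate of the smoothed rule with error $\rho$ corresponds to $\rho_k\equiv\rho$. In this case
\begin{equation}
\Psi_n\asymp n^{-1/2}+\rho\min(r,\rho)+\min(r,\rho/s).
\label{eq:single}
\end{equation}
For $s\gtrsim1/r$ this is at most of order $n^{-1/2}+r\rho$, which is a uniform, finite-sample counterpart of Theorem~\ref{thm:clt} for experiments. For $s\le\rho/r$ it is of order $r$, so a heavily smoothed representer does not improve on the regression rate.

\section{Conclusion}
\label{sec:conc}

Without a margin condition, the regression rate is the worst-case limit for the welfare gain when nothing is known about the Riesz representer. Polynomial approximability of the representer at Park's smoothing level improves that rate in experiments, and \eqref{eq:Psi} gives the exact worst-case amount. The product-rate condition restores $\sqrt n$ inference, although its local stability requires a margin condition.

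Two questions remain open. The first is whether the rate $\Psi_n$ can be attained in polynomial time for sparse dictionaries. The second is how \eqref{eq:Psi} changes when the propensity score is unknown and the representer is only assumed to be approximable.

\appendix
\section{Proofs of Results}

The constants $c,C$ may change from line to line. We use Le Cam's mixture method in the following form; see, for example, \citet{IS}. Suppose a functional equals $\vartheta_0$ at $P_0$ and differs from $\vartheta_0$ by at least $\delta$ on the support of a prior. Suppose also that the mixture law of the sample is within total variation $t$ of its law under $P_0$. Since $|T-\vartheta_0|+(\delta-|T-\vartheta_0|)_+\ge\delta$, every estimator $T$ has worst-case mean absolute error at least
\begin{equation}
\delta(1-t)/2 .
\label{eq:lecam}
\end{equation}
Total variation is at most half the square root of the $\chi^2$ divergence.

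\subsection{Proposition \ref{prop:dev}}

\begin{proof}
Let $B=1/\eta$ and $u_\mu=[\mu\hat\tau]_{-1}^1$. Since $0\le v_J\le1$, we have $w=[v_J+u_\mu]_0^1$. At each $z$, $u_\mu$ does not change sign and $|u_\mu|$ is nondecreasing in $\mu$. Hence
\[
\|u_\mu-u_{\mu'}\|^2\le\E|u_\mu-u_{\mu'}|=\big|\E|u_\mu|-\E|u_{\mu'}|\big| .
\]
Group the step sizes by dividing the range $[0,1]$ of $\E|u_\mu|$ into $16^j$ equal intervals, and pick one from each nonempty group. This gives a nonrandom map $\mu\mapsto\mu_j$ with at most $16^j$ values and $\|u_\mu-u_{\mu_j}\|\le4^{-j}$. Let $\bar j$ be the least integer with $16^{\bar j}>n$, so that $4^{\bar j}\le4\sqrt n$. For $j\ge\bar j$ take $\mu_j=\mu$.

Let $\mathcal V_j$ consist of the functions $[\one\{g>1/2\}+10(g'-1/2)]_0^1$ with $g,g'\in\bigcup_{i\le j}\cN_{4^i}$. Let $\mathcal W_j$ consist of $0$, the members of $\mathcal V_j$, and all $[v+u_{\mu_i}]_0^1$ with $v\in\mathcal V_j$ and $i\le j$. These sets are nested, and
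\[
|\mathcal W_j|\le1+4\exp(2\cdot4^j)(1+2\cdot16^j)\le\exp(5\cdot4^j).
\]

Let $f$ be a difference of two members of $\mathcal W_j$, so $|f|\le1$. Bernstein's inequality and the lower-tail inequality for nonnegative variables \citep[Chapter 2]{BLM} give, for $t>0$,
\begin{align*}
\Pr\left(|(\Pn-\E)[f\Gamma]|>B\|f\|\sqrt{2t/n}+Bt/n\right)&\le2\exp(-t),\\
\Pr\left(\|f\|_n^2<\|f\|^2-\|f\|\sqrt{2t/n}\right)&\le\exp(-t).
\end{align*}
Outside the second event, $\|f\|\le\|f\|_n+\sqrt{2t/n}$. Put $t_j=11\cdot4^j$ and
\begin{align*}
X_{j,f}&=\left(|(\Pn-\E)[f\Gamma]|-B\|f\|\sqrt{2t_j/n}-Bt_j/n\right)_+,\\
X'_{j,f}&=\left(\|f\|-\|f\|_n-\sqrt{2t_j/n}\right)_+ .
\end{align*}
Apply the tail bounds at $t=t_j+x$ and integrate over $x>0$ to get $\E[X_{j,f}+BX'_{j,f}]\le CB\exp(-t_j)/\sqrt n$. There are at most $\exp(10\cdot4^j)$ differences at level $j$. Thus
\[
\zeta=10\sum_{j\ge0}\sum_f(X_{j,f}+BX'_{j,f})
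\]
satisfies $\E\zeta\le CB/\sqrt n$.

Fix a path. Put $J'=\max(J,\bar j)$, $v_j=v_J$ for $j>J$, and $w_j=[v_j+u_{\mu_j}]_0^1\in\mathcal W_j$. Then
\[
w=w_m+\sum_{j=m+1}^{J'}(w_j-w_{j-1}),\qquad
\|w_j-w_{j-1}\|\le\|v_j-v_{j-1}\|+5\cdot4^{-j}.
\]
Bound each summand using the definition of $X_{j,f}$, with $\|w_m\|\le1$ and $\sqrt{2t_j}\le5\cdot2^j$. For $j\le J$, replace $\|v_j-v_{j-1}\|$ by its empirical version using $X'_{j,f}$, and note that $2^j/\sqrt n\le2$. This gives
\[
|(\Pn-\E)[w\Gamma]|\le\zeta+B\left\{\frac{5\cdot2^m+25}{\sqrt n}+5\sum_{j=m+1}^J\frac{2^j\|v_j-v_{j-1}\|_n}{\sqrt n}+\frac{34\cdot4^J+15\cdot4^{J'}}{n}\right\}.
\]
Since $4^{J'}\le4^J+4\sqrt n$, the right side is at most $\zeta+\pen$.
\end{proof}

\subsection{Proposition \ref{prop:approx}}

\begin{proof}
We first show that for any rule $v^\circ$ and $\mu>0$,
\begin{equation}
U(v^\circ)-U(w)\le\frac{(\|v^\circ-v_J\|+\mu r)^2}{4\mu}.
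\label{eq:step}
\end{equation}
Let $h=|v^\circ-v_J|+\mu|\hat\tau-\tau|$. At a point where $\tau>0$ and $w<v^\circ$, we have $w<1$ and so $w\ge v_J+\mu\hat\tau$. Therefore
\[
\tau(v^\circ-w)\le\tau(h-\mu\tau)\le h^2/(4\mu).
\]
The case $\tau<0$, $w>v^\circ$ is symmetric, and elsewhere $\tau(v^\circ-w)\le0$. Taking expectations proves \eqref{eq:step}.

The choice $v^\circ=\one\{\tau>0\}$ and $\mu=\lceil1/r\rceil\le n$ gives regret at most $9r/4$.

For the second bound, write $Q=q_s(\tau)$ and $A=\{|g_J-Q|>1/10\}$. Then $\Pr(A)\le100\epsilon_J^2$. Let $v^\circ=\one\{\tau>0\}$ on $A$ and $v^\circ=v_J$ elsewhere. Consider a point outside $A$ with $\tau\ne0$.

If $s|\tau|\ge1$, then \eqref{eq:q} shows that $g_J-1/2$ has the sign of $\tau$ and absolute value at least $1/10$. Hence $v_J=\one\{\tau>0\}$.

If $s|\tau|<1$ and $v_J\ne\one\{\tau>0\}$, then $\tau(g-1/2)\le0$ for some $g\in\{g_m,g_J\}$. For this $g$, \eqref{eq:q} gives $|g-Q|\ge|Q-1/2|\ge s|\tau|/5$. Consequently
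\[
\theta-U(v^\circ)\le\frac5s\,\E\left[|g_m-Q|+|g_J-Q|\right]\le\frac{10\epsilon_m}{s}.
\]

If $\epsilon_J<r$, take $\mu=0$. Then $U(v^\circ)-U(w)\le\Pr(A)\le100\epsilon_J^2$, because $|\tau|\le1$. If $\epsilon_J\ge r$, take $\mu=\lceil\epsilon_J/r\rceil\le n$. Since $\|v^\circ-v_J\|\le10\epsilon_J$, \eqref{eq:step} gives $U(v^\circ)-U(w)\le36r\epsilon_J$.
\end{proof}

\subsection{Theorem \ref{thm:minimax}}

\begin{proof}
The inequality defining $K$ holds exactly for $k\le K$. Let $J_0$ be the least $j\ge0$ with $4^j>K$. Then $4^{J_0}\le4n$ and
\begin{equation}
2^j/\sqrt n\le\min(r,\epsilon_j)\quad(j<J_0),\qquad
2^{J_0}/\sqrt n>\min(r,\epsilon_{J_0}).
\label{eq:J0}
\end{equation}
Put $S=\sum_{j<J_0}2^j\epsilon_j$. Grouping the integers between consecutive powers of four shows that
\begin{equation}
\tfrac34S\le\sum_{k\le K}\rho_k/\sqrt k\le3S .
\label{eq:S}
\end{equation}

\textbf{Upper bound.} By Proposition~\ref{prop:dev}, any fixed path with rule $w$ and penalty $\pen$ satisfies
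\[
U(w)-2\pen-\zeta\le\hat\theta\le U(\hat w)+\zeta\le\theta+\zeta .
\]
So both $|\hat\theta-\theta|$ and $\theta-U(\hat w)$ are at most $\theta-U(w)+2\pen+2\zeta$. It suffices to find a path with regret at most $C\Psi_n$ and expected penalty at most $C\Psi_n/\eta$.

Call a level $j$ \emph{sufficient} if $\epsilon_j/s\le2^j/\sqrt n$. If $j\le J_0$ and no level below $j$ is sufficient, then
\begin{equation}
2^j/\sqrt n\le2\Psi_n .
\label{eq:level}
\end{equation}
This is clear for $j=0$. For $j\ge1$, take $k=4^{j-1}$ in the last term of \eqref{eq:Psi}.

Suppose no level $j\le J_0$ is sufficient. Then $\epsilon_{J_0}>2^{J_0}/\sqrt n$, so \eqref{eq:J0} and \eqref{eq:level} give $r\le2\Psi_n$. A path with $m=J=0$ and the bound $3r$ in Proposition~\ref{prop:approx} suffice.

Otherwise, let $m$ be the least sufficient level and $J=J_0$, and choose the $g_j$ and $\mu$ as in Proposition~\ref{prop:approx}. By \eqref{eq:level}, $\epsilon_m/s\le2^m/\sqrt n\le2\Psi_n$. By \eqref{eq:J0},
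\[
\epsilon_J\min(r,\epsilon_J)\le\frac{2^J\epsilon_J}{\sqrt n}\le\frac{1+2S}{\sqrt n},\qquad
\frac{4^J}{n}\le\frac{1+4S}{\sqrt n}.
\]
Also $\E\|v_j-v_{j-1}\|_n\le10\|g_j-g_{j-1}\|\le20\epsilon_{j-1}$, so the sum in the penalty has mean at most $40S/\sqrt n$. Together with \eqref{eq:S}, this proves (i).

\textbf{Lower bound.} Let $Z$ be uniform, $e\equiv1/2$, and $\hat\tau=0$. For $|\tau|\le1$, let $P_\tau$ have binary $Y$ with $\gamma_1=(1+\tau)/2$ and $\gamma_2=(1-\tau)/2$. Its density with respect to $P_0$ is
\begin{equation}
1+(2D-1)(2Y-1)\tau(Z).
\label{eq:density}
\end{equation}
We first bound the estimation error with $2n$ observations. If $\tau,\tau'$ are independent draws from a prior, the divergence of the mixture from $P_0^{2n}$ satisfies
\begin{equation}
1+\chi^2=\E(1+\langle\tau,\tau'\rangle)^{2n}\le\E\exp(2n\langle\tau,\tau'\rangle),
\label{eq:chi}
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. From the binary digits of $Z$, construct a uniform variable $Z_0$ and symmetric signs $b_{j,l}(Z)$, all independent.

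\emph{The second term of $\Psi_n$.} Suppose $K\ge1$. Put $\bar\epsilon_j=\epsilon_j$ for $j<J_0$ and $\bar\epsilon_{J_0}=0$. For $0\le j<J_0$ let
\[
\pi_j=\frac13\left(\bar\epsilon_j^2-\bar\epsilon_{j+1}^2+\frac{4^j}{n}\right),\qquad
h_j=\left(\frac{4^j}{8n\pi_j}\right)^{1/2}\le1,\qquad N_j=2^{4^j-1}.
\]
By \eqref{eq:J0},
\begin{equation}
\sum_{i=j}^{J_0-1}\pi_i\le\frac13\left(\epsilon_j^2+\frac43\epsilon_{J_0-1}^2\right)\le\epsilon_j^2\le1 .
\label{eq:mass}
\end{equation}
We may therefore choose disjoint intervals $A_j\subset[0,1]$ of lengths $\pi_j$. Draw $l_j$ independently and uniformly from $\{1,\dots,N_j\}$, and set
\[
\tau=\sum_{j<J_0}h_j\one\{Z_0\in A_j\}\,b_{j,l_j}.
\]
Then $\|\tau\|^2=\sum_{j<J_0}4^j/(8n)\le r^2$, which is Assumption~\ref{a:reg}.

For $4^j\le k<4^{j+1}$, let $\cN_k$ consist of the constant $1/2$ and all possible functions $q_s(\tau^{(j)})$, where $\tau^{(j)}$ keeps the levels of $\tau$ up to $j$. Since $2^{4/3}<\exp(1)$,
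\[
|\cN_k|\le1+\tfrac12\,2^{4^{j+1}/3}\le\exp(k).
\]
By \eqref{eq:q} and \eqref{eq:mass}, $\|q_s(\tau^{(j)})-q_s(\tau)\|^2\le\sum_{i>j}\pi_i\le\epsilon_{j+1}^2\le\rho_k^2$. Thus $P_0$ and every $P_\tau$ in the prior belong to $\mathcal P$.

We have $2n\langle\tau,\tau'\rangle=\sum_j4^{j-1}\one\{l_j=l_j'\}$. Hence \eqref{eq:chi} gives
\[
1+\chi^2\le\prod_{j\ge0}\left(1+\frac{\exp(4^{j-1})-1}{N_j}\right)\le\exp(0.51)<2 .
\]
The welfare gain is zero under $P_0$. For every $\tau$ in the prior it is
\[
\frac12\sum_j\pi_jh_j=\frac{\sum_j2^j\sqrt{\pi_j}}{2\sqrt{8n}}
\ge\frac{\sum_j2^j(\bar\epsilon_j-\bar\epsilon_{j+1})}{2\sqrt{24n}}\ge\frac{S}{20\sqrt n},
\]
using summation by parts. By \eqref{eq:lecam} and \eqref{eq:S}, the estimation error is at least a constant times the second term of $\Psi_n$.

\emph{The third term of $\Psi_n$.} Fix $k\le K$ and let $h=\min(\sqrt{k/n},\rho_k/s)/\sqrt8\le r$. Take $\tau=hb_{0,l}$ with $l$ uniform on $\{1,\dots,2^{k-1}\}$. For $k'<k$ let $\cN_{k'}=\{1/2\}$. Its approximation error is at most $\rho_k\le\rho_{k'}$ by \eqref{eq:q}. For $k'\ge k$ let $\cN_{k'}$ contain $1/2$ and the $2^{k-1}$ functions $q_s(\tau)$. Again all the distributions belong to $\mathcal P$. Now $\chi^2\le2^{1-k}\{\exp(k/4)-1\}<1$, and the welfare gain is $h/2$. By \eqref{eq:lecam}, the error is at least $h/8$.

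\emph{Regret and the first term.} Let $\Psi'$ be the larger of the last two terms of \eqref{eq:Psi}. We have found inputs for which every estimator based on $2n$ observations, and hence every estimator based on $n$, has worst-case error at least $c_1\Psi'$. Given a rule $\check w$ learned from $n$ observations, average $\check w\Gamma$ over $n$ further observations. This estimates $\theta$ with mean absolute error at most $\E[\theta-U(\check w)]+2/\sqrt n$. If $c_1\Psi'\ge4/\sqrt n$, the worst-case regret is therefore at least $c_1\Psi'/2$, and (ii) follows.

Otherwise $\Psi_n\le C/\sqrt n$. Take $\tau\equiv\pm h$ with $h=1/(4\sqrt n)$, and $\cN_k=\{q_s(h),q_s(-h)\}$. Each of the two sample laws has $\chi^2$ divergence at most $\exp(1/16)-1$ from $P_0^n$, so they are within total variation $1/2$ of each other. Their welfare gains differ by $h$, and the two regrets of any rule sum to $h$. Both worst-case risks are thus at least $h/4$.
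\end{proof}

\subsection{Theorem \ref{thm:clt}}

\begin{proof}
We work within one fold, of size $N\asymp n$. In this proof $C$ may depend on $\eta$ and the variance bound. Write $a=a(\tau,e)$, $\tilde a=a(\tilde\tau,\tilde e)$, and $\Delta=|\tilde a-a|$, omitting the observation index. Overlap gives $\|\hat a-a\|\le\rho/\sqrt\eta$.

\textbf{Step 1: accuracy of the projection.} We show that
\begin{equation}
\|\tilde\tau-\tau\|_\ell=O_p(R),\qquad\|\Delta\|_\ell=O_p(\rho+n^{-1/2}).
\label{eq:projrate}
\end{equation}
Condition on training data for which $\|\hat\gamma-\gamma\|\le R$, so that $\|\hat\tau-\tau\|^2\le2R^2$. Fix $M\ge1$, and call an observation exceptional if $(\hat\tau-\tau)^2>NR^2/M$. The expected number of exceptional observations is at most $2M$. Let $t^\circ=\hat\tau$ at these observations and $t^\circ=\tau$ at the others.

The variable $\|t^\circ-\hat\tau\|_\ell^2$ has mean at most $2R^2$ and variance at most $2R^4/M$. It is therefore at most $3R^2$ with probability at least $1-2/M$. Let $\bar\rho=\|a(t^\circ,e)-\hat a\|_\ell$. Because $a(\cdot,\cdot)$ is bounded, $\E\bar\rho^2\le C(\rho^2+M/n)$. So $\bar\rho\le CM(\rho+n^{-1/2})$ with probability at least $1-1/M$. This bound is below one with probability tending to one.

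On these events, inserting $(t^\circ,e)$ into \eqref{eq:proj} shows that the average of $H_i(\lambda)$ is at most $3R^2+\lambda^2\bar\rho^2$. Every grid value $\lambda\le R/\bar\rho$ is thus admissible. The selected value is admissible and at least $R\min\{1/(2\bar\rho),n\}$. It follows that
\[
\|\tilde\tau-\hat\tau\|_\ell\le2R,\qquad\|\tilde a-\hat a\|_\ell\le2R/\lambda\le4\bar\rho+2/n .
\]
Markov's inequality gives $\|\hat\gamma-\gamma\|_\ell=O_p(R)$ and $\|\hat a-a\|_\ell=O_p(\rho)$. As $M$ is arbitrary, \eqref{eq:projrate} follows. Assumption~\ref{a:prod} now yields
\begin{equation}
\|\Delta\|_\ell=o_p(1),\qquad(R+1/s)\|\Delta\|_\ell=o_p(n^{-1/2}).
\label{eq:small}
\end{equation}

\textbf{Step 2: pointwise inequalities.} Let $Q=q_s(\tau)$ and $\tilde Q=q_s(\tilde\tau)$. Direct substitution gives
\begin{align*}
\tilde Q-Q&=e\tilde e(\tilde a_1-a_1)+(1-e)(1-\tilde e)(\tilde a_2-a_2),\\
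\frac{\tilde Q(e-\tilde e)}{\tilde e(1-\tilde e)}&=e(\tilde a_1-a_1)-(1-e)(\tilde a_2-a_2).
\end{align*}
Hence $|\tilde Q-Q|\le\Delta$ and $|\tilde Q||e-\tilde e|\le\Delta/4$. If $\tilde w>0$, then $s\tilde\tau>-1/5$, and \eqref{eq:q} gives $\tilde Q\ge2/5$. Therefore
\begin{equation}
\tilde w\,|e-\tilde e|\le\Delta .
\label{eq:prop}
\end{equation}

Let $w^*=\one\{\tau>0\}+\omega\one\{\tau=0\}$. Suppose $|\tau|>5/\kappa$ and $\tilde w\ne w^*$. Then $\operatorname{sign}(\tau)\tilde\tau<1/\kappa$, so $|\tilde\tau-\tau|\ge\frac45|\tau|$. By \eqref{eq:q} and $\kappa\ge5s$,
\[
\Delta\ge\frac15\min(s|\tau|,1)-\frac{s}{2\kappa}\ge\frac1{10}\min(s|\tau|,1)\ge\frac{s}{2\kappa}.
\]
In particular,
\[
|\tau|=\max(|\tau|,1/s)\min(s|\tau|,1)\le13(|\tilde\tau-\tau|+1/s)\Delta .
\]
If instead $\tau=0$, then $|\tilde w-w^*|\le(\kappa/s)\min(s|\tilde\tau|,1)\le5(\kappa/s)\Delta$.

Put $\iota_n=\one\{0<|\tau|\le n^{-1/2}\}$. Since $5/\kappa\le n^{-1/2}$, in all cases
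\begin{align*}
|\tau||\tilde w-w^*|&\le n^{-1/2}\iota_n+13(|\tilde\tau-\tau|+1/s)\Delta,\\
|\tilde w-w^*|&\le\iota_n+25(1+\sqrt n/s)\Delta .
\end{align*}
For any fixed distribution, $\E\iota_n\to0$. The Cauchy--Schwarz inequality, \eqref{eq:projrate}, and \eqref{eq:small} give
\begin{equation}
\frac1N\sum_{i\in I_\ell}|\tau_i||\tilde w_i-w_i^*|=o_p(n^{-1/2}),\qquad\|\tilde w-w^*\|_\ell=o_p(1).
\label{eq:w}
\end{equation}

\textbf{Step 3: comparison with the oracle score.} Define
\[
\psi=w^*\left\{\tau+\frac{D(Y-\gamma_1)}{e}-\frac{(1-D)(Y-\gamma_2)}{1-e}\right\}.
\]
It has mean $\theta$ and variance $V_\omega$. Condition on the training data and on all covariates in the fold. This fixes every $\tilde w_i$ and $\tilde e_i$, so the differences $\hat\psi_i-\psi_i$ are independent. Their conditional means are
\[
\beta=(\tilde w-w^*)\tau+\tilde w(e-\tilde e)\left\{\frac{\gamma_1-\hat\gamma_1}{\tilde e}+\frac{\gamma_2-\hat\gamma_2}{1-\tilde e}\right\}.
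\]
By \eqref{eq:small}, \eqref{eq:prop}, and \eqref{eq:w}, $N^{-1}\sum_i|\beta_i|=o_p(n^{-1/2})$.

Inequality \eqref{eq:prop} also gives $|\tilde w/\tilde e-w^*/e|\le C(\Delta+|\tilde w-w^*|)$, and likewise in the control arm. The conditional variances are therefore at most
\[
C\left(\Delta^2+|\tilde w-w^*|^2+|\hat\gamma-\gamma|^2\right),
\]
whose fold average is $o_p(1)$. Conditional Chebyshev's inequality gives $\sum_{i\in I_\ell}(\hat\psi_i-\psi_i)=o_p(\sqrt n)$. Summing over folds and applying the central limit theorem to $\psi$ proves asymptotic normality.

Finally, $N^{-1}\sum_i\beta_i^2\le N^{-1}(\sum_i|\beta_i|)^2=o_p(1)$. With the variance bound, this gives $\|\hat\psi-\psi\|_\ell=o_p(1)$. The law of large numbers then yields $\tilde V\overset{p}{\to}V_\omega$.
\end{proof}

\subsection{Proposition \ref{prop:margin}}

\begin{proof}
Let $\tau_n$ be the CATE under $P_n$. By overlap, $\|\alpha(P_n)-\alpha(P)\|$ is bounded above and below by constant multiples of $\|q(s_n\tau_n)-q(s_n\tau)\|$.

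Suppose (b) holds, and take $\hat\alpha=\alpha(P)$. Since $q$ is bounded and $q'(x)\to0$ as $|x|\to\infty$,
\[
L(M)=\sup_{|x|>M,\ x'\ne x}\frac{|q(x')-q(x)|}{|x'-x|}\to0\qquad(M\to\infty).
\]
Along any local sequence,
\[
\frac{n}{s_n^2}\|q(s_n\tau_n)-q(s_n\tau)\|^2\le\frac{4n}{s_n^2}P(|\tau|\le M/s_n)+L(M)^2\,n\|\tau_n-\tau\|^2 .
\]
Letting $n\to\infty$ and then $M\to\infty$ proves (a).

Suppose (b) fails. For some $M,\varepsilon>0$ and along a subsequence, nonatomicity gives sets $A_n\subset\{|\tau|\le M/s_n\}$ of probability $\varepsilon s_n^2/n$. Change $\gamma_1$ on $A_n$ so that $\tau_n=-1/s_n$ where $\tau\ge0$ and $\tau_n=1/s_n$ where $\tau<0$. The change is at most $(M+1)/s_n$, so it defines a distribution $P_n$ for large $n$. For all other $n$ put $P_n=P$.

Since $\|\tau_n-\tau\|^2\le\varepsilon(M+1)^2/n$, this is a local sequence. The $\chi^2$ divergence of $P_n$ from $P$ is $O(1/n)$, so $P_n^n$ is contiguous to $P^n$. By \eqref{eq:q}, along the subsequence,
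\[
\|q(s_n\tau_n)-q(s_n\tau)\|\ge\frac{\sqrt\varepsilon\,s_n}{5\sqrt n}.
\]
If (a) held, the constant local sequence would give $\|\hat\alpha-\alpha(P)\|=o_p(s_n/\sqrt n)$ under $P$, and hence under $P_n$. We would also have $\|\hat\alpha-\alpha(P_n)\|=o_p(s_n/\sqrt n)$ under $P_n$. The triangle inequality contradicts the last display.
\end{proof}

\subsection{Proposition \ref{prop:sig}}

\begin{proof}
For the bound on $\theta$, apply Theorem~\ref{thm:minimax}(i) with $\cN_k=\{\hat\alpha_1(1,\cdot)/2\}$, $\rho_k\equiv\rho$, and regression radius $\max(\sqrt2\,r,n^{-1/2})$. The claim follows from \eqref{eq:single} and $1/s\le2r$.

For $\theta_{\sig}$, let $G(x)=x\{1-\Lambda(x)\}$, so that $\theta_{\sig}=\E[\tau]-\E[G(s\tau)]/s$. Let $x_1\approx1.278$ solve $x_1\Lambda(x_1)=1$. The identity $q(x)-1=\{1-\Lambda(x)\}\{x\Lambda(x)-1\}$ gives $q(x_1)=1$. Also $G(x_1)=x_1-1>1/4$. For $x\ge x_1$, both $q(x)-1$ and $G(x)$ lie in $[0,x\exp(-x)]$.

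Set $x_2=C\log(3/\rho)\le s$, with $C$ large enough that $x_2\ge2x_1$ and
\[
x_2\exp(-x_2/2)\le\min\{\rho/2,\ 1/(32x_2^2)\}.
\]
Let $X$ equal $x_1$ with probability $1/(4x_2^2)$ and $x_2$ otherwise. Its mean $\bar x$ lies in $[x_2/2,x_2]$, and
\[
\operatorname{Var}X\le\frac14,\qquad|q(X)-q(\bar x)|\le\frac\rho2,\qquad\E G(X)-G(\bar x)>\frac1{32x_2^2}.
\]

Use the distributions $P_\tau$ in \eqref{eq:density}. Let $\hat\gamma$ and $\hat\alpha$ be the true nuisances under the constant CATE $\bar x/s$. Divide $[0,1]$ into $M$ equal cells, and let the prior give $s\tau$ an independent copy of $X$ on each cell. Then $\|\hat\alpha-\alpha\|=2\|q(s\tau)-q(\bar x)\|\le\rho$. As $M\to\infty$, the law of large numbers gives
\[
\|\hat\gamma-\gamma\|^2\to\frac{\operatorname{Var}X}{2s^2}\le\frac{r^2}{2},\qquad
\theta_{\sig}(P_{\bar x/s})-\theta_{\sig}(P_\tau)\to\frac{\E G(X)-G(\bar x)}{s}>\frac{r}{32x_2^2}.
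\]

The density \eqref{eq:density} is affine in $\tau$. The mixture law of the sample therefore agrees with $P_{\bar x/s}^n$ whenever the covariates fall in distinct cells, so their total variation distance is at most $n^2/M$. Condition the prior on $P_\tau\in\mathcal Q$ and on a gap of at least $r/(32x_2^2)$. This event has probability tending to one. Applying \eqref{eq:lecam} and letting $M\to\infty$ gives the lower bound $r/(64x_2^2)$.
\end{proof}

\subsection{Corollary \ref{cor:rates}}

\begin{proof}
Here $K\asymp\min\{n^{1-2d},n^{1/(1+2\xi)}\}$. The sum in \eqref{eq:Psi} has order $K^{1/2-\xi}/\sqrt n$, $(\log K)/\sqrt n$, or $1/\sqrt n$, according as $\xi$ is below, equal to, or above $1/2$. For $\xi\le1/2$ we have $K\asymp n^{1-2d}$, because $d>1/4$. This settles $s=\infty$.

For $s\asymp n^d$, the two arguments of the last minimum in \eqref{eq:Psi} balance at $k\asymp n^{(1-2d)/(1+2\xi)}=o(K)$. Their common order is $n^{-(d+\xi)/(1+2\xi)}$, which dominates the other terms.

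If $\rho_k\equiv1$, then $K\asymp nr^2$ and $\Psi_n\asymp r$. If $r=1$, $s=\infty$, and $\xi<1/2$, then $K\asymp n^{1/(1+2\xi)}$ and $\Psi_n\asymp K^{1/2-\xi}/\sqrt n\asymp n^{-2\xi/(1+2\xi)}$.
\end{proof}

\end{document}
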